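# Generic Exactness of the Multiplier Formula for Control Problems with $L^1$ Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borwein and Zhu proved that every $G$-subgradient of the value function of a relaxed control problem with $L^1$ perturbations is, up to sign, a multiplier. We prove the converse for generic data. The control set is compact, and the data are $C^1$ in the state with integrable bounds.

For a free terminal state, on a finite horizon or on an infinite horizon with a dominating discount, we add a Baire generic time-dependent term to the running cost. The inclusion then becomes an equality at all perturbations simultaneously, and the subgradients correspond one-to-one to the solutions.

On a finite horizon, when the control set has no isolated points, a generic change of the dynamics and the cost gives exact formulas for the subdifferential and the singular subdifferential. These hold for all feasible perturbations and all lower semicontinuous terminal costs, including all closed targets. An example shows that equality fails for some data.

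**Keywords:** $G$-subdifferential, value function, sensitivity analysis, maximum principle, Baire category, relaxed controls, infinite horizon problems.

## 1 Introduction

A multiplier is usually read as a rate of change of the optimal value. When a problem has several solutions, this reading may fail for some of them. Consider
$$V(z)=\min\{qz: q=-1,0,1\}=-|z|.$$
At $z=0$ there are three solutions, with slopes $-1$, $0$ and $1$. Only two of these slopes are limits of derivatives of $V$.

We study this gap for the control system
$$\dot x=g(t,x,u)+z^1(t),\qquad x(0)=z^0,\qquad z=(z^0,z^1)\in\mathbb R^n\times L^1,$$
with cost $\int f(t,x,u)\,dt$. Let $V(z)$ be the optimal value, $\Sigma_z$ the solution set, and $M(\Sigma_z)$ the set of pairs $(p(0),p)$ formed from the multipliers of the solutions. Building on Clarke's treatment of $L^2$ perturbations [9], Borwein and Zhu [3, Theorems 4.4 and 4.8] proved
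$$-\partial_GV(z)\subset M(\Sigma_z) \tag{1}$$
for finite and infinite horizons. Ye and Zhu [19] obtained an estimate of this kind for differential inclusions with nonadditive $L^1$ perturbations. Recent work in Asplund spaces, such as [16], also gives upper estimates.

Two kinds of converse are known. In the calculus of variations, minimizers correspond one-to-one to limiting gradients with respect to the initial time and state [6]; see [5] for partial extensions to control problems. These results rely on regularity of the maximized Hamiltonian. Secondly, (1) is an equality when the solution is unique. Uniqueness is generic for a single problem [11, 13], and for generic data it holds at most initial states [4]. But it cannot be arranged at all $z$ (Example 6.2), and the remaining points are the ones at which (1) is of interest.

We obtain equality at those points too.

a) For a generic running cost, (1) is an equality **at every** $z$. The set $\partial_GV(z)$ is then homeomorphic to $\Sigma_z$, and every solution is an ordinary (unrelaxed) control. This holds for any compact control set in $\mathbb R^m$, on a finite horizon or under a dominating discount. It suffices to vary $m+3$ continuous functions of time in the cost (Theorem 4.2).

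b) Suppose that the horizon is finite and the control set has no isolated points. For generic dynamics and cost, the $G$-normal cone to the epigraph of $V$ is exactly the cone of multipliers, abnormal ones included. One generic set serves for **every** feasible $z$ and **every** lower semicontinuous terminal cost. No constraint qualification is needed (Theorem 4.3).

Genericity cannot be omitted, since (1) can be strict for autonomous polynomial data (Example 6.1).

Adding a generic potential to the cost goes back to Mañé [15], and Bernard and Contreras [1] made such a result uniform over a finite dimensional family of problems. Our family is infinite dimensional. Uniformity is possible because $L^1$-bounded perturbations keep the trajectories and multipliers bounded in variation. They therefore cannot cancel a rapid oscillation of the data in time. We use this to show that no multiplier is an average of other multipliers.

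Section 2 collects the tools. Section 3 states two abstract results and Section 4 applies them to control problems. The proofs are in Section 5 and the examples in the appendix.

## 2 Preliminaries

Let $X$ be a separable Banach space, $E\subset X$ a closed set and $y\in E$. The contingent cone $T(E,y)$ consists of the limits of $(y_j-y)/t_j$ with $y_j\in E$ and $t_j\downarrow0$.

**Definition 2.1** A functional $y^*\in X^*$ is a *Dini normal* to $E$ at $y$ if it is nonpositive on $T(E,y)$. It is a *Fréchet normal* if $\langle y^*,y'-y\rangle\le o(\|y'-y\|)$ for $y'\in E$. It is a *Dini subgradient* of a locally Lipschitz function $\varphi$ at $y$ if
$$\langle y^*,d\rangle\le\liminf_{t\downarrow0}t^{-1}(\varphi(y+td)-\varphi(y))\qquad\text{for all }d.$$

Fréchet normals are Dini normals. In finite dimensions the two notions agree, and their limits form the limiting normal cone $N(E,y)$, which has closed graph.

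We write $N_G$ for Ioffe's $G$-normal cone [12] and $\partial_C$ for Clarke's generalized gradient [8]. The sets $\partial_G\varphi(y)$ and $\partial_G^\infty\varphi(y)$ consist of the $y^*$ for which $(y^*,-1)$, respectively $(y^*,0)$, belongs to $N_G(\operatorname{epi}\varphi,(y,\varphi(y)))$. We use the following consequences of the sequential formulas of Borwein and Ioffe.

**Theorem 2.1** [2, 12] *Let $X$ be a separable Banach space.*

*(a) Let $\varphi$ be locally Lipschitz. Then $\partial_G\varphi(y)$ contains all norm limits of Fréchet derivatives at points $y_j\to y$. It lies in the weak-star closure of the set of weak-star limits of sequences of Dini subgradients at points $y_j\to y$. Its weak-star closed convex hull is $\partial_C\varphi(y)$.*

*(b) The cone $N_G(E,y)$ contains all norm limits of Fréchet normals at points $y_j\to y$ of $E$. It lies in the weak-star closure of the set of weak-star limits of sequences of Dini normals at such points.*

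If $K$ is norm compact, so is its closed convex hull $\overline{\operatorname{co}}K$. This hull consists of the barycenters of the probability measures on $K$, and its extreme points belong to $K$ [17].

A *relaxed control* with values in a compact metric space $Q$ is a measurable map from an interval to the probability measures on $Q$. It is *ordinary* if its values are Dirac measures almost everywhere. Functions on $Q$ are evaluated at measures by integration. Under weak-star convergence on bounded intervals, the relaxed controls form a compact metrizable convex set in which the ordinary controls are dense [18, Chapter IV]. If $Q$ is a Euclidean ball, the continuous ordinary controls are dense, by Lusin's theorem.

**Lemma 2.1** *Let $\gamma_j\to\gamma$ be relaxed controls on $[0,\tau]$, and let $\xi_j\to\xi$ in measure, with values in a compact Euclidean set $C$. Let $\phi$ on $[0,\tau]\times C\times Q$ be measurable in $t$, continuous in the other variables, and bounded by an integrable function of $t$. Then $\phi(\cdot,\xi_j,\gamma_j)\to\phi(\cdot,\xi,\gamma)$ weakly in $L^1$, and the primitives converge uniformly.*

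**Proof.** By dominated convergence, $\max_{q}|\phi(\cdot,\xi_j,q)-\phi(\cdot,\xi,q)|\to0$ in $L^1$. Weak convergence now follows from the definition of $\gamma_j\to\gamma$. The primitives are equicontinuous. ∎

## 3 Abstract Results on Marginal Functions and Generic Hamiltonians

The first result is a version of the Danskin–Clarke theorem; compare [8, Section 2.8] and [6, Chapter 3]. We claim no novelty for it.

**Theorem 3.1** *Let $O\subset X$ be open and $Q$ a compact metric space. Let $F:O\times Q\to\mathbb R$ be continuous, with a Fréchet derivative $\nabla F$ in the first variable that is norm continuous on $O\times Q$. Put*
$$\varphi(y)=\min_{q\in Q}F(y,q),\qquad A(y)=\{\nabla F(y,q):F(y,q)=\varphi(y)\}.$$
*Then $\varphi$ is locally Lipschitz, and it is Fréchet differentiable at $y$ exactly when $A(y)$ is a singleton. The set $\partial_G\varphi(y)$ is nonempty and compact, and consists of the norm limits of Fréchet derivatives at points $y_j\to y$. Moreover,*
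$$\operatorname{ext}\partial_C\varphi(y)\subset\partial_G\varphi(y)\subset A(y),\qquad \partial_C\varphi(y)=\overline{\operatorname{co}}A(y).$$

Now let $I=[0,1]$ or $I=[0,\infty)$. Let $U\subset\mathbb R^m$ be nonempty and compact, and let $\mathcal U$ be the set of relaxed controls on $I$ with values in $U$. We consider data
$$h=(g,f):I\times\mathbb R^n\times U\to\mathbb R^n\times\mathbb R$$
under the following assumptions.

**(H1)** $h$ is measurable in $t$ and differentiable in $x$, and $h$ and $h_x$ are continuous in $(x,u)$.

**(H2)** There is a locally integrable $k$ with $|g(t,0,u)|\le k(t)$ and $|g_x(t,x,u)|\le k(t)$. With $\kappa(t)=\exp\int_0^tk$, there is for each $R$ a function $l_R\in L^1(I)$ such that
$$|f(t,x,u)|+\kappa(t)|f_x(t,x,u)|\le l_R(t)\quad\text{whenever }|x|\le R\kappa(t).$$

Fix a continuous weight $\omega>0$ with $\int_I\omega\kappa<\infty$, taking $\omega=1$ if $I=[0,1]$. Let $\Pi\ne\{0\}$ be a subspace of $\mathbb R^{n+1}$, with orthogonal projection $\pi$.

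**Definition 3.1** An *admissible family* with values in $\Pi$ is a Banach space $\Psi$ that linearly parametrizes maps $\psi:I\times\mathbb R^n\times U\to\Pi$ satisfying (H1) and
$$|\psi|+|\psi_x|\le C\omega(t)\|\psi\|_\Psi$$
for a fixed $C$. The family *carries* a scalar function $\theta(x,u)$ if $w\mapsto\omega(t)w(t)\theta(x,u)$ is given by a bounded linear operator from $C_b(I,\Pi)$ to $\Psi$. Here $C_b$ denotes bounded continuous functions with the supremum norm. A property is *generic* if it holds on a dense $G_\delta$ subset of $\Psi$.

For $I=[0,1]$, let $\Psi_1$ be the space of all $\mathbb R^{n+1}$-valued $\psi$ with $\psi$ and $\psi_x$ bounded and continuous, normed by $\sup(|\psi|+|\psi_x|)$.

Given $\psi\in\Psi$, put
$$H^\psi(t,x,P,u)=\langle P,(h+\psi)(t,x,u)\rangle,\qquad P\in\mathbb R^{n+1}.$$
Let $\tau$ and $R$ be positive integers with $[0,\tau]\subset I$. Denote by $\mathcal X_{\tau,R}$ the set of triples $\alpha=(x,P,u)$ on $[0,\tau]$ in which $u$ is a relaxed control, the functions $x$ and $P$ have supremum norm and total variation at most $R$, and $|\pi P|\ge1/R$. Jumps are allowed. We use the $L^1$ topology for $(x,P)$, so $\mathcal X_{\tau,R}$ is compact by Helly's theorem.

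Let $\mathcal T_{\tau,R}(\psi)$ be the set of those triples for which $u(t)$ maximizes $H^\psi(t,x(t),P(t),\cdot)$ almost everywhere. No differential equation is imposed.

**Theorem 3.2** *Assume (H1) and (H2). Let $\Theta$ be a countable set of $C^1$ functions of $x$. Let $\Psi$ be an admissible family that carries the coordinates of $u$ and every $\theta\in\Theta$. For generic $\psi$, the following hold for all $\tau$ and $R$.*

**(G1)** *If $(x,P,u)\in\mathcal T_{\tau,R}(\psi)$, then $u$ is ordinary.*

**(G2)** *Let $\nu$ be a finite signed Borel measure on $\mathcal T_{\tau,R}(\psi)$ such that*
$$\int\Big(\int_0^tH^\psi_x(s,x(s),P(s),u(s))\,ds\Big)d\nu=0\qquad\text{for all }t\in[0,\tau]. \tag{2}$$
*Then $\int\langle P(\cdot),e\rangle\nabla\theta(x(\cdot))\,d\nu=0$ in $L^1$ for all $e\in\Pi$ and $\theta\in\Theta$.*

*If $I=[0,1]$, $\Psi=\Psi_1$ and $U$ has no isolated points, the following is generic as well.*

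**(G3)** *If $(x,P,u)$ and $(x,P',u)$ belong to $\mathcal T_{1,R}(\psi)$, then $P/|P|=P'/|P'|$ almost everywhere.*

## 4 Applications to Control Problems

Let $Z=\mathbb R^n\times L^1(I,\mathbb R^n)$, with $\|z\|=|z^0|+\|z^1\|_1$. For $z\in Z$ and $u\in\mathcal U$, let $x_{z,u}$ solve
$$\dot x=g(t,x,u(t))+z^1(t),\qquad x(0)=z^0,$$
and put $J(z,u)=\int_If(t,x_{z,u}(t),u(t))\,dt$. We write $x_u$ when $z$ is fixed.

Let $H=\langle P,h\rangle$. A *lift* of $u$ is a nonzero arc $P=(p,-\lambda)$, with $p$ locally absolutely continuous and $\lambda\ge0$ constant, such that almost everywhere

i) $-\dot p(t)=H_x(t,x_u(t),P(t),u(t))$;

ii) $H(t,x_u(t),P(t),u(t))=\max_{v\in U}H(t,x_u(t),P(t),v)$.

A lift solves a homogeneous linear system, so it vanishes nowhere. For bounded $p$ we write $[p]=(p(0),p)\in Z^*$.

### 4.1 Finite and infinite horizon problems with a free terminal state

Consider
$$\mathcal P(z):\qquad\text{minimize }J(z,u)\ \text{ over }u\in\mathcal U,$$
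with value $V(z)$ and solution set $\Sigma_z$. A *multiplier* of $u\in\Sigma_z$ is an arc $p$ such that $(p,-1)$ is a lift of $u$ and
$$\kappa(t)p(t)\to0\quad\text{as }t\to\sup I. \tag{3}$$
On $[0,1]$ this says $p(1)=0$. Let $M(\Sigma_z)$ be the set of all the corresponding $[p]$.

For arbitrary data, Theorem 3.1 gives the following.

**Theorem 4.1** *Assume (H1) and (H2). Then $V$ is locally Lipschitz, $\Sigma_z$ is nonempty and compact, and each $u\in\Sigma_z$ has exactly one multiplier $p_u$. Moreover,*
$$\operatorname{ext}\partial_CV(z)\subset\partial_GV(z)\subset-M(\Sigma_z),\qquad \partial_CV(z)=-\overline{\operatorname{co}}\,M(\Sigma_z).$$

To state the main result, define three bounded analytic functions of $x=(x^1,\dots,x^n)$:
$$\theta_i(x)=\sum_{r=1}^n\int_0^{x^r}s^ie^{-s^2}\,ds,\qquad i=0,1,2.$$

**Theorem 4.2** *Assume (H1) and (H2). Let $\Psi$ be an admissible family with values in the cost axis $\{0\}\times\mathbb R$ that carries the coordinates of $u$ and $\theta_0,\theta_1,\theta_2$. For generic $\psi\in\Psi$, the problem with data $h+\psi$ has the following properties at every $z\in Z$.*

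*(a) Every solution is ordinary.*

*(b) $-\partial_GV(z)=M(\Sigma_z)$ and $\partial_GV(z)=\operatorname{ext}\partial_CV(z)$.*

*(c) The map $u\mapsto-[p_u]$ is a homeomorphism of $\Sigma_z$ onto $\partial_GV(z)$.*

*In particular, this holds for the running cost*
$$f(t,x,u)+\omega(t)\Big(\langle a(t),u\rangle+\sum_{i=0}^2b_i(t)\theta_i(x)\Big)$$
*with generic $(a,b_0,b_1,b_2)\in C_b(I,\mathbb R^{m+3})$.*

**Corollary 4.1** *For the generic data of Theorem 4.2, $V$ is Fréchet differentiable at $z$ if and only if $\mathcal P(z)$ has only one solution. Every solution of $\mathcal P(z)$ is a limit of the unique solutions of some problems $\mathcal P(z_j)$ with $z_j\to z$.*

For regular problems the added term can be chosen explicitly, and independently of the problem.

**Proposition 4.1** *Let $I=[0,1]$ and assume (H1) and (H2). Suppose that $H(t,x,(p,-1),\cdot)$ always has a unique maximizer $\hat u(t,x,p)$, and that*
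$$\Lambda(t,x,p)=H_x(t,x,(p,-1),\hat u(t,x,p))$$
*is locally Lipschitz. Let $b_0,b_1,b_2$ be continuous functions whose quadratic covariations along the dyadic partitions are $\delta_{ii'}t$, as they are for almost every Brownian path in $\mathbb R^3$. Then, for every $\varepsilon\ne0$, conclusions (a)–(c) of Theorem 4.2 hold at every $z$ for the cost $f+\varepsilon\sum_ib_i(t)\theta_i(x)$.*

**Remark 4.1**

a) Assumption (H2) covers condition (C) of [3]. It also covers condition (D) when the discount rate $L$ exceeds the Lipschitz constant $N$, which is the case used in the proofs there. One absorbs $e^{-Lt}$ into $f$ and takes $k=N$ and $\omega=e^{-Lt}$. The joint continuity of $h_x$ in (H1) is implicit in the limiting arguments of [3]. The infinite horizon multipliers of [3] are not required to satisfy (3), but equality needs this condition.

b) The costs satisfying (H1) with $f$ and $f_x$ bounded form an admissible family on $[0,1]$. Thus Theorem 4.2 applies to a generic cost in the finite horizon class of [3], with the dynamics held fixed.

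c) In general, relaxed multipliers cannot be replaced in (1) by those of ordinary controls [3, Remark 4.1(d)]. Theorem 4.2(a) shows that generically they can, at all $z$ at once.

### 4.2 Problems with terminal costs and constraints

Let $I=[0,1]$ and let $\ell:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous. In this subsection $V(z)$ and $\Sigma_z$ refer to
$$\mathcal P_\ell(z):\qquad\text{minimize }J(z,u)+\ell(x_{z,u}(1))\ \text{ over }u\in\mathcal U.$$
Solutions exist whenever $V(z)<\infty$. A *multiplier* of $u\in\Sigma_z$ is now a lift $(p,-\lambda)$ with
$$(-p(1),-\lambda)\in N\big(\operatorname{epi}\ell,\,(x_u(1),\ell(x_u(1)))\big). \tag{4}$$
Let $M^\lambda(\Sigma_z)$ be the set of $[p]$ obtained from multipliers with the given $\lambda$.

**Theorem 4.3** *Assume (H1) and (H2), with $I=[0,1]$, and suppose that $U$ has no isolated points. For generic $\psi\in\Psi_1$, the data $h+\psi$ have the following properties for every lower semicontinuous $\ell$ and every $z$ with $V(z)<\infty$.*

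*(a) Every solution is ordinary and has exactly one ray of multipliers. Distinct solutions have distinct rays.*

*(b) The normal cone is given by*
$$N_G(\operatorname{epi}V,(z,V(z)))=\{0\}\cup\{-([p],\lambda):(p,-\lambda)\text{ is a multiplier of some }u\in\Sigma_z\}.$$
*In particular,*
$$-\partial_GV(z)=M^1(\Sigma_z),\qquad-\partial_G^\infty V(z)=M^0(\Sigma_z)\cup\{0\}.$$

**Remark 4.2** The generic terms are controlled in the supremum norm in time, and the proofs use rapid oscillations. We do not know whether equality at all $z$ is generic among data that are smooth in time. We also do not know whether isolated points of $U$ can be allowed in Theorem 4.3(b). State constraints and data that are nonsmooth in $x$ are not treated.

## 5 Proofs of Technical Assertions

### 5.1 Proofs for Section 3

**Proof of Theorem 3.1.** Fix $y$. Since $Q$ is compact, $\nabla F$ is bounded near $\{y\}\times Q$, and
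$$F(y+d,q)=F(y,q)+\langle\nabla F(y,q),d\rangle+o(\|d\|)$$
uniformly in $q$. Hence $\varphi$ is locally Lipschitz and
$$\varphi(y+d)\le\varphi(y)+\langle y^*,d\rangle+o(\|d\|)\qquad\text{for }y^*\in A(y). \tag{5}$$
The set $A(y)$ is compact. If $y_j\to y$ and $y_j^*\in A(y_j)$, a subsequence of $y_j^*$ converges in norm to a point of $A(y)$.

If $y^*$ is a Dini subgradient at $y$, then (5) forces $A(y)=\{y^*\}$. Conversely, suppose that $A(y)=\{y^*\}$, and let $q_d$ minimize $F(y+d,\cdot)$. Then $\nabla F(y,q_d)\to y^*$ as $d\to0$. The expansion above, with $q=q_d$, gives the reverse of (5). Thus $y^*=\nabla\varphi(y)$.

Consequently the weak-star limits of Dini subgradients at points $y_j\to y$ are exactly the norm limits of Fréchet derivatives. They form a compact subset of $A(y)$, which equals $\partial_G\varphi(y)$ by Theorem 2.1(a).

By (5) and the identity $\partial_C(-\varphi)=-\partial_C\varphi$, we have $A(y)\subset\partial_C\varphi(y)$. Therefore
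$$\partial_C\varphi(y)=\overline{\operatorname{co}}\,\partial_G\varphi(y)=\overline{\operatorname{co}}A(y).$$
So $\partial_G\varphi(y)$ is nonempty and contains the extreme points of this set. ∎

**Proof of Theorem 3.2.** Fix $\tau$ and $R$ and drop them from the notation. A triple belongs to $\mathcal T(\psi)$ exactly when the integral of $\max_vH^\psi-H^\psi$ along it vanishes. By Lemma 2.1, the map $\psi\mapsto\mathcal T(\psi)$ has closed graph in $\Psi\times\mathcal X$.

For each property we cover the exceptional $\psi$ by countably many closed sets with empty interior. Baire's theorem then finishes the proof. Below, $\varepsilon$ ranges over the positive rationals.

*Step 1: (G1).* Put
$$\operatorname{var}(u)=\int_0^\tau\!\!\iint|v-v'|^2\,u(t)(dv)\,u(t)(dv')\,dt=2\int_0^\tau\Big(\int|v|^2u(t)(dv)-\Big|\int v\,u(t)(dv)\Big|^2\Big)dt.$$
This vanishes exactly when $u$ is ordinary. It is upper semicontinuous, because the $L^2$ norm is weakly lower semicontinuous. Hence
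$$\mathcal B_1=\{\psi:\operatorname{var}(u)\ge\varepsilon\text{ for some }(x,P,u)\in\mathcal T(\psi)\}$$
is closed. Suppose that $\psi$ is an interior point.

Let $Q$ be a small closed ball about $0$ in the space of linear maps $\mathbb R^m\to\Pi$. Choose continuous $A_j:I\to Q$ that converge, as relaxed controls, to the normalized Lebesgue measure on $Q$. If $Q$ is small enough, all the maps $\psi_j=\psi+\omega(t)A_j(t)u$ lie in $\mathcal B_1$. Take $(x_j,P_j,u_j)\in\mathcal T(\psi_j)$ with $\operatorname{var}(u_j)\ge\varepsilon$.

Along a subsequence, $(x_j,P_j)\to(x,P)$, and the relaxed controls
$$\gamma_j(t)=u_j(t)\otimes u_j(t)\otimes\delta_{A_j(t)}$$
with values in $U\times U\times Q$ converge to some $\gamma$. For almost every $t$, the third marginal of $\gamma(t)$ is the normalized Lebesgue measure.

Let $\Delta(t,x,P,A,v)\ge0$ be the amount by which
$$H^\psi(t,x,P,v)+\omega(t)\langle A^\top P,v\rangle$$
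falls short of its maximum over $U$. Its integrals against $\gamma_j$ along $(x_j,P_j)$ vanish, with either copy of $U$. By Lemma 2.1 the same holds in the limit. So, for almost every $t$ and $\gamma(t)$-almost every $(v,v',A)$, both $v$ and $v'$ are subgradients of the convex function
$$a\mapsto\max_{w\in U}\{H^\psi(t,x(t),P(t),w)+\langle a,w\rangle\}$$
at $a=\omega(t)A^\top P(t)$.

This convex function is differentiable almost everywhere on $\mathbb R^m$. The linear map $A\mapsto A^\top P(t)$ is onto, since $\pi P(t)\ne0$. Hence $v=v'$ for $\gamma(t)$-almost every $(v,v',A)$. It follows that $\operatorname{var}(u_j)\to0$, a contradiction.

*Step 2: (G2).* Fix $\theta\in\Theta$ and a vector $e$ from a basis of $\Pi$. The map $\Gamma(\alpha)=\langle P,e\rangle\nabla\theta(x)$ is continuous from $\mathcal X$ to $L^1$. Thus the integrals $\int\Gamma\,d\nu$ with $\|\nu\|\le1$ lie in a norm compact set. Let $\mathcal B_2$ be the set of $\psi$ for which some $\nu$ on $\mathcal T(\psi)$ satisfies (2) and
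$$\|\nu\|\le1,\qquad\Big\|\int\Gamma\,d\nu\Big\|_1\ge\varepsilon.$$

To see that $\mathcal B_2$ is closed, let $\psi_j\to\psi$ with corresponding measures $\nu_j$. A subsequence converges weak-star to a measure $\nu$ on $\mathcal X$, which is carried by $\mathcal T(\psi)$ because the graph is closed. The inner integrals in (2) are continuous on $\mathcal X$ and converge uniformly as $\psi_j\to\psi$, so (2) holds for $\nu$. Finally, $\int\Gamma\,d\nu_j\to\int\Gamma\,d\nu$ weakly, and hence in norm by compactness.

Suppose that $\mathcal B_2$ has interior. By Step 1 we can choose an interior point $\psi$ satisfying (G1). The map
$$D(\alpha)=H^\psi_x(\cdot,x,P,u)$$
is then *norm* continuous from $\mathcal T(\psi)$ to $L^1$. Indeed, if ordinary controls $u_j$ converge to an ordinary control $u$, the test function $|v-u(t)|$ shows that they converge in measure, and dominated convergence applies. Thus the integrals $\int D\,d\nu$, for $\nu$ on $\mathcal T(\psi)$ with $\|\nu\|\le1$, also lie in a norm compact set.

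For a small $\delta>0$, all the maps
$$\psi_j=\psi+\delta\,\omega(t)\cos(jt)\,\theta(x)\,e$$
lie in $\mathcal B_2$. The added term does not depend on $u$, so $\mathcal T(\psi_j)=\mathcal T(\psi)$. For the corresponding measures $\nu_j$, condition (2) reads
$$\int D\,d\nu_j+\delta\,\omega\cos(jt)\int\Gamma\,d\nu_j=0\quad\text{in }L^1.$$
Along a subsequence both integrals converge in norm, the second to some $\Gamma_0$ with $\|\Gamma_0\|_1\ge\varepsilon$. Multiply by $\cos(jt)$ and take weak limits. The Riemann–Lebesgue lemma gives $\tfrac12\delta\omega\Gamma_0=0$, a contradiction.

*Step 3: (G3).* This step is an analogue of Klee's theorem that a generic convex body is smooth [14]. Let $\mathcal B_3$ be the closed set of $\psi$ for which there are $(x,P,u),(x,P',u)\in\mathcal T(\psi)$ with
$$\big\|P/|P|-P'/|P'|\big\|_1\ge\varepsilon.$$
Suppose that $\psi$ is an interior point.

There are continuous maps $\sigma_j$ from $U$ to the closed unit ball of $\mathbb R^{n+1}$ whose graphs come within $1/j$ of every point of $U\times S^n$. To construct them, take a fine finite net of $U\times S^n$. Move its first coordinates slightly to make them distinct, which is possible because $U$ has no isolated points. Then extend by Tietze's theorem and retract onto the ball. For a small $\delta>0$, all the maps $\psi+\delta\sigma_j$ lie in $\mathcal B_3$.

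Let $o_j(t)$ be the supremum of $|(h+\psi)(t,x,v)-(h+\psi)(t,x,v')|$ over $|x|\le R$ and $|v-v'|\le1/j$. Then $o_j(t)\to0$.

Let $e$ be a unit vector, let $|x|\le R$, and let the probability measure $u$ maximize $\langle e,(h+\psi)(t,x,\cdot)+\delta\sigma_j\rangle$. Compare $u$ with a point that is within $1/j$ of a maximizer of $\langle e,h+\psi\rangle$ and at which $\sigma_j$ is within $1/j$ of $e$. This gives
$$\langle e,\sigma_j(u)\rangle\ge1-\frac1j-\frac{o_j(t)}\delta,\qquad\text{so}\qquad|e-\sigma_j(u)|^2\le\frac2j+\frac{2o_j(t)}\delta.$$
Apply this to the two triples corresponding to $\psi+\delta\sigma_j$, which share their control. We get $P_j/|P_j|-P_j'/|P_j'|\to0$ almost everywhere, and hence in $L^1$. This is a contradiction. ∎

### 5.2 Proofs for Section 4.1

**Proof of Theorem 4.1.** Gronwall's inequality gives
$$|x_{z,u}(t)|\le(1+\|z\|)\kappa(t),\qquad|x_{z',u}(t)-x_{z,u}(t)|\le\|z'-z\|\kappa(t).$$
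Let $\Phi(s,t)$ be the transition matrix of $\dot\xi=g_x(t,x_{z,u},u)\xi$. Then $|\Phi(s,t)|\le\kappa(s)/\kappa(t)$ for $s\ge t$. Define
$$p_{z,u}(t)=-\int_t^{\sup I}\Phi(s,t)^\top f_x(s,x_{z,u}(s),u(s))\,ds.$$
This solves i) with $\lambda=1$, and
$$\kappa(t)|p_{z,u}(t)|\le\int_t^{\sup I}l_R\qquad\text{for }R\ge1+\|z\|. \tag{6}$$
It is the only solution of i) with $\lambda=1$ that satisfies (3). Indeed, the difference $q$ of two such solutions obeys $\kappa(t)|q(t)|\le\kappa(s)|q(s)|$ for $s\ge t$.

Let $(z_j,u_j)\to(z,u)$. Lemma 2.1 and Gronwall's inequality show that the trajectories, and then the transition matrices, converge uniformly on bounded intervals. Using Lemma 2.1 again, with (H2) and (6) for the tails, we find that $J(z_j,u_j)\to J(z,u)$ and that $p_{z_j,u_j}\to p_{z,u}$ uniformly on $I$.

The derivative of $x_{z,u}(s)$ in a direction $d\in Z$ is $\Phi(s,0)d^0+\int_0^s\Phi(s,t)d^1(t)\,dt$. Dominated convergence and Fubini's theorem give the Gateaux derivative
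$$\nabla_zJ(z,u)=-[p_{z,u}].$$
It is jointly norm continuous, and so is a Fréchet derivative. Thus Theorem 3.1 applies with $F=J$ and $Q=\mathcal U$.

It remains to verify ii) for $u\in\Sigma_z$ and $p=p_{z,u}$. As in [3], we offset a change of control by a change of $z$. Let $v\in\mathcal U$ agree with $u$ outside a bounded interval, and put
$$(\Delta g,\Delta f)=h(\cdot,x_u,v)-h(\cdot,x_u,u),\qquad u_\varepsilon=u+\varepsilon(v-u).$$
The pair $(z-\varepsilon(0,\Delta g),u_\varepsilon)$ has trajectory $x_u$ and cost $J(z,u)+\varepsilon\int\Delta f$. Hence
$$0\le J(z,u_\varepsilon)-J(z,u)=\varepsilon\int_I(\Delta f-\langle p,\Delta g\rangle)\,dt+o(\varepsilon).$$
Choosing for $v$ a measurable maximizer on the bounded interval gives ii). ∎

**Proof of Theorem 4.2.** Take $\psi$ satisfying (G1) and (G2) with $\Theta=\{\theta_0,\theta_1,\theta_2\}$, and write $h$ for $h+\psi$. These data still satisfy (H1) and (H2). Fix any $z$.

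For each $\tau$ and all large $R$, the map $u\mapsto(x_u,(p_u,-1),u)$ is continuous from $\Sigma_z$ to $\mathcal T_{\tau,R}(\psi)$. So (G1) gives (a).

It follows that *two solutions with the same trajectory coincide*. Their average has that trajectory and the same cost, so it is a solution and hence ordinary. An average of two distinct probability measures is not a Dirac measure.

Since $\int_0^tH_x\,ds=p_u(0)-p_u(t)$, property (G2) gives, for every finite signed measure $\nu$ on $\Sigma_z$,
$$\int p_u\,d\nu=0\quad\Longrightarrow\quad\int\nabla\theta_i(x_u(t))\,d\nu=0\quad(t\in I,\ i=0,1,2). \tag{7}$$
The conclusion holds for every $t$ by continuity.

We claim that, for a probability measure $\mu$ on $\Sigma_z$ and $u_0\in\Sigma_z$,
$$\int p_u\,d\mu=p_{u_0}\quad\Longrightarrow\quad\mu=\delta_{u_0}. \tag{8}$$
Fix $t$ and a coordinate $r$, and put $c=x^r_{u_0}(t)$. The $r$th partial derivative of $\theta_2-2c\theta_1+c^2\theta_0$ is $(x^r-c)^2e^{-(x^r)^2}$. So (7), with $\nu=\mu-\delta_{u_0}$, yields
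$$\int\big(x_u^r(t)-c\big)^2e^{-(x_u^r(t))^2}\,d\mu=0.$$
Taking all $r$ and all rational $t$, we get $x_u=x_{u_0}$, and so $u=u_0$, for $\mu$-almost every $u$. This proves (8).

By (8), the continuous map $u\mapsto-[p_u]$ is injective. It is therefore a homeomorphism of $\Sigma_z$ onto $-M(\Sigma_z)$.

By Theorem 4.1, each point of $\partial_CV(z)$ has the form $-\int[p_u]\,d\mu$. Suppose that $-[p_{u_0}]$ is the midpoint of two such points. By (8), the average of the two measures is $\delta_{u_0}$, so both measures equal $\delta_{u_0}$. Thus $-[p_{u_0}]$ is extreme, and
$$-M(\Sigma_z)\subset\operatorname{ext}\partial_CV(z)\subset\partial_GV(z)\subset-M(\Sigma_z).$$
This proves (b) and (c). ∎

**Proof of Corollary 4.1.** The first assertion follows from Theorem 3.1 and the injectivity of $u\mapsto p_u$. Given $u\in\Sigma_z$, Theorems 3.1 and 4.2 provide $z_j\to z$ with $\nabla V(z_j)\to-[p_u]$. Every cluster point of the unique solutions of $\mathcal P(z_j)$ is a solution of $\mathcal P(z)$ with multiplier $p_u$, and so equals $u$. ∎

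**Proof of Proposition 4.1.** The proof of Theorem 4.2 used genericity only to obtain (a) and (7). The added term does not change the maximizers of $H$, so (a) holds.

For (7) we use the argument that proves uniqueness of a semimartingale decomposition. Let $\int p_u\,d\nu=0$ and put
$$c(t)=\int\Lambda(t,x_u(t),p_u(t))\,d\nu,\qquad m_i(t)=\int\nabla\theta_i(x_u(t))\,d\nu.$$
These functions are continuous and of bounded variation, since the arcs $x_u$ and $p_u$ are uniformly bounded in $W^{1,1}$. The adjoint equation gives $c=\varepsilon\sum_ib_im_i$.

The dyadic quadratic variation of $c$ is zero. On the right, the increments of the $m_i$ contribute nothing to the quadratic variation, and those of the $b_i$ contribute $\varepsilon^2\sum_i\int_0^1|m_i|^2dt$. Hence every $m_i$ vanishes. ∎

### 5.3 Proofs for Section 4.2

Put $Y=Z\times\mathbb R$, $S=\operatorname{epi}\ell$ and $E=\operatorname{epi}V$. A point $y=(z,r)$ lies in $E$ exactly when
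$$s:=(x_{z,u}(1),\,r-J(z,u))\in S\quad\text{for some }u\in\mathcal U. \tag{9}$$
Since $\mathcal U$ is compact, $E$ is closed.

For $P=(p,-\lambda)$ write $\hat P=-([p],\lambda)\in Y^*$. Fix $\bar y=(\bar z,V(\bar z))$ with $V(\bar z)<\infty$. Let $\mathcal M$ consist of $0$ and the functionals $\hat P$ of all multipliers at $\bar z$.

The next two lemmas hold for all data satisfying (H1) and (H2). The first is an upper estimate of the type found in [3, 19]. We prove it because we need the cone of variations that appears in it.

**Lemma 5.1** *(a) Let $y$ and $u$ satisfy (9). There is a convex cone $D\subset T(E,y)$ such that every functional nonpositive on $D$ has the form $\hat P$, with $P=(p,-\lambda)$ satisfying i) and ii) for some real $\lambda$. If this functional is a Dini normal to $E$ at $y$, then $\lambda\ge0$ and $(-p(1),-\lambda)$ is a Fréchet normal to $S$ at $s$.*

*(b) If $\hat P_j$ are Dini normals to $E$ at points $y_j\to\bar y$, and $P_j(0)$ is bounded, then a subsequence converges in norm to an element of $\mathcal M$.*

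*(c) The set $\{\hat P\in\mathcal M:|P(0)|\le1\}$ is norm compact, and $N_G(E,\bar y)\subset\mathcal M$.*

**Proof.** (a) Write $x=x_{z,u}$. Take an absolutely continuous arc $\xi$, numbers $\beta\in\mathbb R$ and $c\ge0$, and a control $v\in\mathcal U$. With $(\Delta g,\Delta f)=h(\cdot,x,v)-h(\cdot,x,u)$, put
$$d=\Big(\xi(0),\ \dot\xi-g_x\xi-c\Delta g,\ \beta+\int_0^1(\langle f_x,\xi\rangle+c\Delta f)\,dt\Big),$$
where the derivatives are evaluated along $(x,u)$.

If $(\xi(1),\beta)\in T(S,s)$, then $d\in T(E,y)$. To see this, choose $t_j\downarrow0$ and $(\xi_j,\beta_j)\to(\xi(1),\beta)$ with $s+t_j(\xi_j,\beta_j)\in S$, and set
$$x_j=x+t_j(\xi+\xi_j-\xi(1)),\qquad u_j=u+t_jc(v-u),$$
$$y_j=\Big(x_j(0),\ \dot x_j-g(\cdot,x_j,u_j),\ r-J(z,u)+t_j\beta_j+\int_0^1f(t,x_j,u_j)\,dt\Big).$$
Then $y_j\in E$ for large $j$, and $(y_j-y)/t_j\to d$ by dominated convergence.

Let $D$ consist of the $d$ with $\xi(1)=0$ and $\beta=0$. It is a convex cone because $\mathcal U$ is convex. Suppose that $y^*=-(p^0,p,\lambda)$ is nonpositive on $D$. The case $c=0$ and the du Bois-Reymond lemma show that $p$ is absolutely continuous, satisfies i), and has $p(0)=p^0$. The case $\xi=0$ gives ii).

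For $c=0$ and arbitrary $(\xi,\beta)$, integration by parts now gives
$$\langle y^*,d\rangle=-\langle p(1),\xi(1)\rangle-\lambda\beta.$$
So if $y^*$ is a Dini normal, then $(-p(1),-\lambda)$ is nonpositive on $T(S,s)$. This cone contains $(0,1)$, whence $\lambda\ge0$.

(b) Choose $u_j$ and $s_j$ as in (9). Along a subsequence, $u_j\to u$, $s_j\to s\in S$ and $P_j(0)$ converges. Since the last coordinate of $\bar y$ is $V(\bar z)$, the control $u$ is a solution and $s=(x_u(1),\ell(x_u(1)))$. By Lemma 2.1 and Gronwall's inequality, $P_j$ converges uniformly. Conditions i), ii) and (4) pass to the limit.

(c) Compactness follows by the same limiting argument, since $N(S,\cdot)$ has closed graph. The vector $P(0)$ depends weak-star continuously on $\hat P$, so $\mathcal M$ is weak-star closed. Now apply (b) and Theorem 2.1(b). ∎

Let $K$ be the set of norm limits of Fréchet normals $\hat P_j$ to $E$, with $|P_j(0)|=1$, at points $y_j\to\bar y$. It is compact, and
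$$K\subset N_G(E,\bar y)\subset\mathcal M. \tag{10}$$

**Lemma 5.2** *If $\langle y^*,d\rangle>0$ for all $y^*\in K$, then $d\notin T(E,\bar y)$. In particular, $K\ne\emptyset$.*

**Proof.** Write $y=(\eta,z^1)$ with $\eta=(z^0,r)\in\mathbb R^{n+1}$. Given $s=(\xi,\rho)$, solve the state equation backwards from $x(1)=\xi$ and put
$$B(z^1,u,s)=\Big(x(0),\ \rho+\int_0^1f(t,x,u)\,dt\Big),\qquad\varphi(y)=\min_{u\in\mathcal U,\ s\in S}|\eta-B(z^1,u,s)|.$$
As in the proof of Theorem 4.1, $B$ and its derivative in $z^1$ are jointly continuous. Solving forwards shows that bounds on $z^1$ and $B$ give a bound on $s$. So, locally in $y$, the minimum may be taken over a fixed compact set.

Thus $\varphi$ is continuous, vanishes exactly on $E$, and is 1-Lipschitz in $\eta$. Theorem 3.1 applies to it near every point outside $E$.

Suppose that $\varphi$ is Fréchet differentiable at $y\notin E$. Take a minimizer $(u,s)$ and put $y'=(B(z^1,u,s),z^1)\in E$. If $y'+w\in E$, the Lipschitz property gives
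$$\varphi(y+w)\le\varphi(y'+w)+|\eta-B(z^1,u,s)|=\varphi(y).$$
Hence $\nabla\varphi(y)$ is a Fréchet normal to $E$ at $y'$. Its $\eta$-component is a unit vector, and $y'\to\bar y$ as $y\to\bar y$. By Lemma 5.1, any sequence of such derivatives at points tending to $\bar y$ has a subsequence converging in norm to an element of $K$.

It follows that there is $\delta>0$ such that $\langle\nabla\varphi(y),d'\rangle\ge0$ whenever $\|d'-d\|<\delta$, $\|y-\bar y\|<\delta$, $y\notin E$ and the derivative exists.

At an arbitrary $y\notin E$ in this ball, Theorem 3.1 provides a limit of such derivatives that satisfies (5). So the upper Dini derivative of $\varphi$ at $y$ in the direction $-d'$ is nonpositive. A continuous nonnegative function on an interval stays at zero if it starts at zero and has nonpositive upper right derivative wherever it is positive. Therefore
$$y-td'\in E$$
for all $y\in E$ close enough to $\bar y$, all $d'$ with $\|d'-d\|<\delta$, and all $t$ in a fixed interval $[0,t_0]$.

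Now suppose that $\bar y+t_jd_j\in E$ with $t_j\downarrow0$ and $d_j\to d$. Let $e=(0,1)\in Z\times\mathbb R$, and take $y=\bar y+t_jd_j$ and $d'=d_j+\frac\delta2e$. We obtain $\bar y-\frac\delta2t_je\in E$ for large $j$. This is impossible, because $\bar y$ lies on the graph of $V$.

If $K$ were empty, the hypothesis would hold for $d=0$, which belongs to $T(E,\bar y)$. ∎

**Proof of Theorem 4.3.** Let $\Theta$ consist of the functions $\cos\langle\xi,x\rangle$ and $\sin\langle\xi,x\rangle$ with $\xi\in\mathbb Q^n$. Take $\psi\in\Psi_1$ satisfying (G1)–(G3), and write $h$ for $h+\psi$. This choice involves neither $\ell$ nor $\bar z$. Fix these and put $\Sigma=\Sigma_{\bar z}$, a compact set.

*Step 1: each solution has one ray of lifts.* (For the analogous corank one property of generic singular curves, see [7].) A solution is also optimal for the problem with its two endpoints held fixed. It therefore has a lift, by the classical maximum principle for relaxed controls [18, Chapter VI]. By (G1) it is ordinary. As in the proof of Theorem 4.2, solutions with the same trajectory coincide.

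By (G3) and continuity, two lifts of $u$ are positively proportional at $t=0$. They solve the same linear system, so they are proportional. Let $P_u$ be the lift with $|P_u(0)|=1$. Since i) and ii) pass to the limit, $u\mapsto P_u$ is continuous from $\Sigma$ to $C([0,1],\mathbb R^{n+1})$.

*Step 2: where two optimal trajectories meet, their lifts have the same direction.* Let $u,v\in\Sigma$ and suppose that $x_u(t)=x_v(t)$ with $0<t<1$. Exchange the two controls after time $t$. The two new costs add up to $2V(\bar z)$, so both new controls are solutions.

Let $w$ be the one that equals $u$ before $t$ and $v$ afterwards. Let $P'$ equal $P_u$ before $t$ and $P_v$ afterwards. Both $(x_w,P',w)$ and $(x_w,P_w,w)$ belong to $\mathcal T_{1,R}(\psi)$ for large $R$. By (G3), $P'/|P'|$ agrees almost everywhere with a continuous function. Hence $P_u(t)/|P_u(t)|=P_v(t)/|P_v(t)|$.

So there is a unit vector field $\mathbf n_t$ on the compact set $\{x_u(t):u\in\Sigma\}$ with
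$$P_u(t)=|P_u(t)|\,\mathbf n_t(x_u(t))\qquad(u\in\Sigma).$$
Its graph is compact, so it is continuous.

*Step 3: no lift is an average of the others.* Let $\mu$ be a probability measure on $\Sigma$, let $u_0\in\Sigma$ and let $c\ge0$. We claim that
$$\int P_u\,d\mu=cP_{u_0}\quad\Longrightarrow\quad\mu=\delta_{u_0}\ \text{ and }\ c=1. \tag{11}$$
Apply (G2) to the image of $\nu=\mu-c\delta_{u_0}$ under $u\mapsto(x_u,P_u,u)$. For every $t$ we get
$$\int e^{i\langle\xi,x_u(t)\rangle}P_u(t)\,d\nu=0,$$
first for nonzero rational $\xi$ and then, by continuity, for all $\xi$. By uniqueness of Fourier transforms,
$$\int\langle\chi(x_u(t)),P_u(t)\rangle\,d\nu=0$$
for every bounded Borel map $\chi$ into $\mathbb R^{n+1}$.

For $0<t<1$, take $\chi=\mathbf n_t$ except at the point $x_{u_0}(t)$, where we put $\chi=0$. Then
$$\int_{\{u:\ x_u(t)\ne x_{u_0}(t)\}}|P_u(t)|\,d\mu=0.$$
Lifts vanish nowhere. Using all rational $t\in(0,1)$, we conclude that $x_u=x_{u_0}$, and so $u=u_0$, for $\mu$-almost every $u$. This proves (11).

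In particular, $u\mapsto\hat P_u$ is a homeomorphism of $\Sigma$ onto its image, and this image contains $K$ by (10). Each point of $\overline{\operatorname{co}}K$ is therefore $\int\hat P_u\,d\mu$ for a probability measure $\mu$ carried by $\{u:\hat P_u\in K\}$. The case $c=0$ of (11) shows that $0\notin\overline{\operatorname{co}}K$.

*Step 4: every solution contributes a normal.* We first find a lift in the convex cone generated by the normals, in the spirit of the sensitivity relation of Clarke and Vinter [10]. Since $0\notin\overline{\operatorname{co}}K$, weak-star separation shows that the open convex cone
$$O=\{d\in Y:\langle y^*,d\rangle>0\text{ for all }y^*\in K\}$$
is nonempty.

Fix $u_0\in\Sigma$, and let $D$ be the cone of Lemma 5.1(a) for $(\bar y,u_0)$. By Lemma 5.2, $O\cap D=\emptyset$. So some $y_0^*\ne0$ is nonpositive on $D$ and nonnegative on $O$.

The closure of $O$ is the set of $d$ at which all elements of $K$ are nonnegative. By the bipolar theorem, $y_0^*$ lies in the weak-star closed convex cone generated by $K$. That cone is $\mathbb R_+\overline{\operatorname{co}}K$, because $\overline{\operatorname{co}}K$ is compact and omits $0$. After scaling,
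$$y_0^*=\int\hat P_u\,d\mu$$
for a probability measure $\mu$ carried by $\{u:\hat P_u\in K\}$.

In particular, the number $\lambda$ belonging to $y_0^*$ is nonnegative. By Lemma 5.1(a), $y_0^*$ comes from a lift of $u_0$, so $y_0^*=c\hat P_{u_0}$ with $c>0$. Now (11) gives $\mu=\delta_{u_0}$. Hence $\hat P_{u_0}\in K$.

By (10), $P_{u_0}$ is a multiplier of some solution, and by injectivity that solution is $u_0$. Together with Step 1 this proves (a). Finally,
$$\mathcal M=\bigcup_{u\in\Sigma}\mathbb R_+\hat P_u=\mathbb R_+K\subset N_G(E,\bar y)\subset\mathcal M,$$
which is (b). ∎

## 6 Appendix: Two Examples

**Example 6.1** *The inclusion (1) can be strict.* Let
$$I=[0,1],\qquad n=1,\qquad U=\{-1,0,1\},\qquad g=u,\qquad f=u^2-2xu.$$
Cutting $f$ off for large $|x|$ puts the problem in the class of [3] without changing it for small $z$.

Put $\zeta(t)=z^0+\int_0^tz^1$. For a relaxed control $u$, let $\bar u(t)$ be its mean and let $\beta_i=\int_0^1u(t)(\{i\})\,dt$. Since $x(t)=\zeta(t)+\int_0^t\bar u$,
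$$J(z,u)=\sum_{i<i'}\beta_i\beta_{i'}(i-i')^2-2\int_0^1\zeta\bar u\,dt.$$
Choose $i$ with $\beta_i\ge1/3$. Then
$$J(z,u)\ge(1-\beta_i)\big(\tfrac13-4\|z\|\big)-2i\int_0^1\zeta\,dt,$$
and the last term is the cost of the constant control $i$. So for $\|z\|<1/12$ all solutions are constant ordinary controls, and
$$V(z)=-2\Big|\int_0^1\zeta\,dt\Big|.$$
At $z=0$ all three constants are solutions, with multipliers $p_i(t)=2i(1-t)$. But $-\partial_GV(0)=\{[p_{-1}],[p_1]\}$, which omits $[p_0]=0$.

**Example 6.2** *Multiple solutions survive every small change of the cost.* In Example 6.1, take $z=(s,0)$ with $|s|\le1/24$. Every solution has $\int_0^1\bar u\,dt\in\{-1,0,1\}$, and this number equals $\pm1$ when $s=\pm1/24$.

Add to $f$ a term that is small enough in the supremum norm. By compactness, $\int_0^1\bar u\,dt$ stays within $1/4$ of $\{-1,0,1\}$ for every solution, and within $1/4$ of $\pm1$ when $s=\pm1/24$. If the solution were unique for every $s$, this number would depend continuously on $s$, which is impossible. Thus Theorem 4.2 does not follow from generic uniqueness.
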